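# The $N^{2/5}$ Sample Threshold of AC/DC with Exact Sparse Phases in Gaussian Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

AC/DC trains sparse models by alternating dense phases, magnitude pruning and sparse phases. Its theory is derived from iterative hard thresholding (IHT), which recovers an $s$-sparse vector in dimension $N$ from $O(s\log N)$ Gaussian samples. We show that AC/DC needs polynomially many samples, and we find the exponent. We consider noiseless Gaussian regression with $n$ samples, zero initialization, gradient descent dense phases of any length, and sparse phases solved exactly on a mask of size $k$. When $s\log^4N\le k\le n/\log^3N$ and $ns^{3/2}\le N^{0.99}$, the outcome is decided by $\lambda=kn^{3/2}/(N\sqrt s)$. If $\lambda\to0$ and $s\ge2$, there is a signal for which, with high probability, the first mask is wrong and never changes. If $\lambda/\log(2s)\to\infty$, any fixed signal is recovered exactly in $O(s\log 2s)$ cycles with high probability. For $2\le s\le N^{1/3}$ and $n\ge2\log^2N$, the recovery threshold under the best mask size $k\le n$ is $n=N^{2/5}s^{1/5}$, up to logarithmic factors.

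## 1 Introduction

Sparse training methods must find a good set of active weights while they optimize those weights. Alternating Compressed/DeCompressed (AC/DC) training, due to Peste, Iofinova, Vladu and Alistarh [1], does so by periodically releasing all pruned weights, training the dense model, and pruning again by magnitude. The purpose of the dense phases is to correct earlier pruning mistakes.

The theory in [1] views a dense phase as a substitute for one gradient step of IHT. However, the two methods are analyzed under different assumptions. The theorems for IHT require smoothness only along *sparse* directions, whereas the corollary for AC/DC requires it along *all* directions. For Gaussian regression with $N$ parameters and $n\ll N$ samples, the first constant is about $1$ and the second is about $N/n$.

This leaves two questions. Can the analysis be improved so that AC/DC inherits the guarantees of IHT? If not, how much can it be improved? The usual requirement is that the mask size exceed the true sparsity $s$ by the squared condition number [1, 2]. With the global smoothness constant, this means $k\gtrsim s(N/n)^2$. Since $k\le n$, it asks for $n\gtrsim N^{2/3}s^{1/3}$ samples.

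**Contributions.** We answer both questions for noiseless Gaussian regression, with zero initialization and exact sparse phases. Under assumptions (A1) and (A2) below, which keep $s\ll k\ll n\ll N$, the transition occurs at
$$k\approx \frac Nn\sqrt{\frac sn}.$$

- Below this size, AC/DC can stay at the result of one-shot pruning forever, even though the restricted condition number is $1+o(1)$. A version of the lower bound holds for every $k\le n$. For bounded $s$, it also allows any loss-nonincreasing move in the span of the data as a dense phase after the warm-up.
- Above this size by a factor of order $\log(2s)$, AC/DC recovers a fixed signal exactly. No fresh samples are used between cycles.

Optimizing over $k$ gives the threshold $n\approx N^{2/5}s^{1/5}$ for $2\le s\le N^{1/3}$. For a signal with two nonzero entries, IHT therefore needs $O(\log N)$ samples and AC/DC needs about $N^{2/5}$.

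The threshold has a short heuristic explanation. Suppose that the mask misses a part of the signal of norm $\rho$, spread over $s$ coordinates. A dense phase fits the residual using all $N$ weights, so a missing weight grows only to about $(n/N)\rho/\sqrt s$, however long the phase lasts. It must then displace a spurious weight in the mask. These have typical size $\rho/\sqrt n$, but the smallest of $k$ of them has size $\rho/(k\sqrt n)$. The ratio of the two competing magnitudes is $\lambda$. Most of our work goes into showing that such exceptionally small weights keep appearing along a trajectory that keeps removing them.

## 2 Related Work

IHT [3] and hard thresholding pursuit (HTP) [4] recover sparse vectors from $O(s\log N)$ Gaussian samples. They use a step of order one, which is about $N/n$ times larger than dense gradient descent can tolerate. Jain, Tewari and Kar [2] handle a large condition number $\kappa$ by taking $k\gtrsim\kappa^2s$. Axiotis and Sviridenko [5] show that IHT needs this on worst-case instances, and obtain $k\gtrsim\kappa s$ with a modified algorithm. With $\kappa=N/n$, our transition is at $k\approx\kappa\sqrt{s/n}$, below both.

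The iteration we study contains two known methods. With one gradient step per dense phase, it is HTP with a small step. With dense phases run to convergence, it is null space tuning with hard thresholding and feedback, due to Li, Liu and Mi [6]. Omitting the sparse phase in the latter gives alternating projections, analyzed by Hesse, Luke and Neumann [7]. These works give sufficient conditions of restricted isometry type.

Cartis and Thompson [8] study the fixed points of IHT on Gaussian data, and identify the need for a step large enough to exclude spurious ones. This is the closest precedent for our lower bound. Our upper bound does not exclude spurious fixed points; it shows that the trajectory avoids them. Recently, Nittala et al. [9] studied mask rewiring in AC/DC empirically and extended the analysis of [1] to compressed gradients, keeping the requirement $k\gtrsim\kappa^2s$. We are not aware of an earlier result that locates the transition in $k$ or gives the exponent $2/5$.

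Several of our tools have well-known origins. Counting cycles by magnitude scales follows the spirit of [10, 11]. Conditioning on one iterate and using the remaining Gaussian symmetry is familiar from message passing [12]. Our auxiliary runs resemble leave-one-out sequences [13], and the resampling in Lemma 5 is a continuous analogue of combinatorial switching [14].

## 3 The Sample Complexity of AC/DC

### 3.1 Background and Assumptions

Let $A\in\mathbb R^{n\times N}$ have independent $\mathcal N(0,1/n)$ entries. Let $\theta^*$ be a fixed vector with support $S^*$ of size at most $s$; the sparsity $s$ is called $k^*$ in [1]. Put
$$y=A\theta^*,\qquad f(\theta)=\tfrac12\|y-A\theta\|^2,\qquad \beta=\|A\|^2 .$$
Fix a mask size $k\le n$ and a phase length $\Delta\in\{1,2,\dots,\infty\}$.

> **Algorithm 1 (AC/DC with exact sparse phases).** Set $\theta_0=0$. For $t=0,1,2,\dots$:
>
> 1. *Dense phase.* Take $\Delta$ gradient steps of size $1/\beta$ from $\theta_t$, obtaining $z_t$.
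> 2. *Pruning.* Let $S_{t+1}$ index the $k$ largest magnitudes in $z_t$, with ties broken by index.
> 3. *Sparse phase.* Let $\theta_{t+1}$ minimize $f$ over the vectors supported on $S_{t+1}$.

The phase $t=0$ is the warm-up. Pruned weights restart from zero, as in [1, Algorithm 1], and sparse phases are solved fully, as in [1, Corollary 1].

**Analytical assumptions.** We let $N\to\infty$. The quantities $n,k,s,\Delta,\theta^*$ may depend on $N$, but not on $A$. We use two conditions:

- **(A1)** Overparameterization: $ns^{3/2}\le N^{0.99}$.
- **(A2)** Slack in the mask: $s\log^4N\le k\le n/\log^3N$.

Throughout, $c$ and $C$ denote positive absolute constants, and
$$\lambda=\frac{k\,n^{3/2}}{N\sqrt s}.$$

### 3.2 Main Results

**Theorem 1 (The mask freezes).** *Assume (A1), $s\ge2$, $n\ge s\log^2N$ and $1\le k\le n$. Let $\theta^*=e_1+\mu(e_2+\dots+e_s)$.*

*(i) There is a deterministic $\mu>0$ such that, with probability at least $1-C\lambda-o(1)$, the mask $S_1$ misses all of $2,\dots,s$ and $S_t=S_1$ for every $t\ge1$.*

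*(ii) Under (A2), one can take $\mu=n^{-1/2}$. On this event, $\|\theta_t-\theta^*\|^2\ge(s-1)/n$ for every $t$.*

*(iii) Replace the dense phases after the warm-up by arbitrary moves in the row space of $A$ that do not increase $f$. Then (i) and (ii) hold with probability at least $1-C\lambda\sqrt s-o(1)$.*

Part (iii) covers mini-batch SGD with any step sizes, and momentum that is reset at the start of the phase, provided the phase ends at a loss no higher than it began with.

**Theorem 2 (Exact recovery).** *Assume (A1) and (A2), and fix any $\theta^*$ with $\|\theta^*\|_0\le s$. With probability at least*
$$1-Cs\log(2s)\,e^{-c\lambda}-o(1),$$
*Algorithm 1 satisfies $\theta_t=\theta^*$ for all $t\ge Cs\log(2s)$.*

**Corollary 1 (Sample threshold).** *Let $2\le s\le N^{1/3}$ and $n_\star=N^{2/5}s^{1/5}$.*

1. *If $2\log^2N\le n=o(n_\star)$, then for every $k\le n$ and every $\Delta$, some fixed $s$-sparse signal is never recovered, with probability $1-o(1)$.*
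2. *If $n_\star\log^2N\le n\le N^{0.99}s^{-3/2}$ and $k=\lfloor n/\log^3N\rfloor$, then for every $\Delta$, any fixed $s$-sparse signal is recovered with probability $1-o(1)$.*

**Discussion.** Under (A1) and (A2), for bounded $s\ge2$ there is no logarithmic gap in $\lambda$: recovery can fail if $\lambda\to0$, and succeeds if $\lambda\to\infty$. The length of the dense phases has no effect on the threshold.

Under (A2), the restricted smoothness and strong convexity constants of $f$ at sparsity $4k$ are both $1+o(1)$, and $k/s\to\infty$. The IHT guarantee [1, Theorem 2] thus applies and gives linear convergence to $\theta^*$. Theorem 1(ii) shows that this guarantee cannot be extended to AC/DC. It does not contradict [1, Corollary 1], which uses global smoothness and allows an additive error.

## 4 Conclusion, Limitations, and Future Work

In overparameterized Gaussian regression, a dense phase returns only an $n/N$ fraction of a missing weight. Whether AC/DC repairs its mask then depends on the smallest spurious weight. Tracking that weight gives matching exponents for failure and recovery.

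The results are asymptotic and concern a noiseless linear model. They do not cover weight decay, coordinate-wise adaptive optimizers, restoring pruned weights to their old values, or sparse phases that stop early. The last case is particularly interesting, since an unfinished sparse phase may leave small weights that are easier to displace. For growing $s$, a factor $\log s$ remains between our two conditions on $\lambda$.

---

# Appendix A: Proofs

## A.1 Overview

**Notation.** We write $x(j)$ for a coordinate, $x_L$ for the restriction to $L$ padded with zeros, and $\mathbb R^L$ for the vectors supported on $L$. The matrix $A_L$ consists of the columns in $L$, and $P_F$ is the orthogonal projection onto a subspace $F$. "With high probability" (w.h.p.) means with probability $1-o(1)$, and $N$ is always large.

A dense phase has the form
$$z_t=\theta_t+h_t,\qquad h_t=A^\top Hr_t,\qquad r_t=y-A\theta_t,\qquad H=\frac1\beta\sum_{0\le i<\Delta}\Big(I-\frac{AA^\top}\beta\Big)^i.$$
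The matrix $H$ depends only on $AA^\top$, and $\beta^{-1}I\preceq H\preceq(AA^\top)^{-1}$. Define
$$W=A^\top A,\qquad K=A^\top HA,\qquad \eta=\frac nN,\qquad \delta=\sqrt{\frac{k\log N}n},$$
$$\rho_t=\|r_t\|,\qquad u_t=\theta^*_{S_t^c},\qquad m_t=|S_{t+1}\setminus S_t|.$$
Then $z_0=K\theta^*$ and $\lambda=k\eta\sqrt{n/s}$. Assumption (A1) says that $\eta s^{3/2}\le N^{-0.01}$, and (A2) gives $\delta\le1/\log N$.

**Standard facts.** A random vector is *isotropic* in $F$ if its law is invariant under the orthogonal group $O(F)$. Its direction can be written as $g/\|g\|$, with $g$ standard Gaussian in $F$. For the first two facts below, see [15].

- **(F1)** Let $\omega$ be uniform on the unit sphere in dimension $d\ge3$, and let $e$ be a unit vector. Then $\langle e,\omega\rangle$ has density at most $C\sqrt d$, and $\Pr(|\langle e,\omega\rangle|>a/\sqrt d)\le2e^{-ca^2}$.
- **(F2)** Let $U,E\subseteq\mathbb R^d$ be subspaces, one fixed and the other uniformly rotated, with $\dim U\le c\dim E$. With probability at least $1-2e^{-c\dim E}$, all $x\in U$ satisfy $\|P_Ex\|=(1\pm0.1)\sqrt{\dim E/d}\,\|x\|$.
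- **(F3)** The planar set $\{|\alpha_1-a|\le b,\ |\alpha_2|\ge b'\}$ contains at most a fraction $b/b'$ of any circle centred at the origin.

Fact (F2) is the Johnson–Lindenstrauss estimate applied to a net. For (F3), note that $\alpha_1$ is monotone on the upper and on the lower half circle, with angular derivative of magnitude $|\alpha_2|$.

**Rotations.** Fix a vector $\xi$. If $Q$ is orthogonal and fixes $\xi$, then replacing $A$ by $AQ^\top$ preserves the law of $A$, leaves $H$ unchanged, and maps $K\xi$ to $QK\xi$. Hence, *given $K\xi$, the law of $A$ is invariant under every such $Q$ that also fixes $K\xi$.* To see this, write $A=A_0U^\top$ with $U$ an independent Haar element of the stabilizer of $\xi$. Given $A_0$ and $K\xi$, the matrix $U$ is uniform on a coset of the subgroup fixing $K\xi$.

Let $F$ be a subspace determined by $K\xi$ and orthogonal to both $\xi$ and $K\xi$. To *rotate $F$* means to replace $A$ by $AQ^\top$, where $Q$ is Haar distributed on $O(F)$ and is the identity on $F^\perp$. This preserves the conditional law. If it maps a vector $v(A)$ to $Qv(A)$, then $P_Fv$ is isotropic in $F$, conditionally on all quantities that the rotation leaves unchanged.

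**Proof approach.** Section A.2 shows that every change of mask makes progress. It then suffices to find, in each cycle, one spurious weight small enough to be displaced.

We group the spurious coordinates of the first mask into triples. Each triple can be rotated about its warm-up value. As long as the triple is not pruned, this changes its three weights and no other part of the run. The history therefore only excludes some short arcs of rotation angles. Section A.3 shows that the vector of spurious weights turns between cycles. Section A.4 deduces that many triples have a new, unexcluded arc on which they produce a small weight. Section A.5 completes the proof of Theorem 2, and Section A.6 proves Theorem 1.

In Sections A.2–A.5 we assume (A1) and (A2), and take $\xi=\theta^*$. The case $\theta^*=0$ is trivial, so by scaling we take $\|\theta^*\|=1$.

## A.2 Every Change of Mask Makes Progress

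**Lemma 1.** *With high probability, the following hold for all $|L|\le4k$:*
$$\|\eta AA^\top-I\|\le C\sqrt\eta,\qquad\|H/\eta-I\|\le C\sqrt\eta,\tag{R1}$$
$$\|W_{LL}-I\|\le C\delta,\qquad\|K_{LL}-\bar\eta I\|\le C\eta\delta .\tag{R2}$$
*Here $\bar\eta=\operatorname{tr}(K)/N=(1+o(1))\eta$. Property (R1) needs only (A1) and $n\to\infty$.*

The proof is in Section A.7.

**Lemma 2.** *Assume (R1) and (R2). Fix $M\ge2\sqrt s$. For $t\ge1$ with $\rho_t>0$, put*
$$V_t=\{j:\rho_t/M\le|\theta^*(j)|\le2\rho_t\},\qquad w_t=|V_t|.$$
*Then $\rho_1\le C\delta$, $1\le w_t\le s$, and:*

*(a) $\|(\theta_t-\theta^*)_{S_t}\|\le C\delta\rho_t$ and $\|u_t\|=(1+o(1))\rho_t$. Moreover, $\|(h_t-\bar\eta u_t)_L\|\le C\eta\delta\rho_t$ for all $|L|\le2k$.*

*(b) $\max_{j\notin S_t}|z_t(j)|\ge\eta\rho_t/(3\sqrt s)$.*

*(c) $\rho_{t+1}\le\rho_t\exp(-\min\{1,m_t/w_t\}/40)$.*

*(d) $\sum_{t\ge1:\,\rho_t>0}\min\{m_t,w_t\}\le Cs\log(2M)$.*

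*Proof.* We drop the index $t$ where possible.

(a) The normal equations give $(\theta-\theta^*)_S=W_{SS}^{-1}(Wu)_S$, which has norm at most $C\delta\|u\|$. Hence $\rho=(1+O(\delta))\|u\|$. The last claim follows by applying (R2) to $h=K(\theta^*-\theta)$.

To bound $\rho_1$, use $k\ge s$ and the pruning rule:
$$\bar\eta\|u_1\|-C\eta\delta\le\|(z_0)_{S^*\setminus S_1}\|\le\|(z_0)_{S_1\setminus S^*}\|\le C\eta\delta.$$

(b) All entries of $u$ have magnitude at most $2\rho$, and those below $\rho/M$ have total norm at most $\rho/2$. Thus $\|u_V\|^2\ge\rho^2/2$, and in particular $w\ge1$. By (a),
$$\|h_{V\setminus S}\|\ge\eta\rho/3.\tag{1}$$
Since $V\subseteq S^*$ and $z=h$ outside $S$, this proves (b).

(c) We may assume $m\ge1$. Let $\mathrm{In}$ and $\mathrm{Out}$ be the sets of entering and leaving coordinates. The former indexes the $m$ largest magnitudes of $h$ outside $S$. By (1),
$$\|h_{\rm In}\|^2\ge\min\{1,m/w\}\,\eta^2\rho^2/9\ge\eta^2\rho^2/(9s).$$
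Let $\psi=A^\top r$, so that $\psi_S=0$. For $|L|\le k$, properties (R1) and (R2) give $\|(h-\eta\psi)_L\|\le C\eta^{3/2}\rho$. This is $o(\|h_{\rm In}\|)$, because $\eta s\to0$. Consequently,
$$\|\psi_{\rm In}\|=(1+o(1))\|h_{\rm In}\|/\eta,\qquad \|\theta_{\rm Out}\|\le\|z_{\rm Out}\|+\|h_{\rm Out}\|\le2\|h_{\rm In}\|=o(\|\psi_{\rm In}\|).$$
The vector $\theta-\theta_{\rm Out}+\psi_{\rm In}$ is supported on the new mask. Therefore
$$\rho_{t+1}^2\le\rho^2-2\|\psi_{\rm In}\|^2+\|A(\psi_{\rm In}-\theta_{\rm Out})\|^2=\rho^2-(1-o(1))\|\psi_{\rm In}\|^2.$$
The right side is at most $\rho^2(1-\min\{1,m/w\}/20)$, which gives (c).

(d) A coordinate $j\in S^*$ lies in $V_t$ only while $|\theta^*(j)|/2\le\rho_t\le M|\theta^*(j)|$. By (c), the sum of $\min\{1,m_t/w_t\}$ over these times is at most $40\log(2M)+1$. Now sum over $j\in S^*$. ∎

Call a time $t\ge1$ *live* if $\rho_1,\dots,\rho_t>0$ and $m_1,\dots,m_{t-1}\ge1$. Taking $M=2\sqrt s$ in (d) shows that, under (R1) and (R2), every live time is at most
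$$T=\lceil Cs\log(2s)\rceil.$$

## A.3 Geometry of the Spurious Weights

By Lemma 1, $\|z_0\|^2=(1+o(1))\eta$, and $\|(z_0)_L\|\le2\eta$ for $|L|\le4k$. The restriction of $z_0$ to the complement of $S^*$ is isotropic. Among $N-|S^*|$ standard Gaussians, w.h.p. all have magnitude at most $2\sqrt{\log N}$, and more than $N^{0.99}\ge k$ have magnitude at least $0.1\sqrt{\log N}$. Hence, w.h.p.,
$$c\sqrt{\eta\log N/N}\le|z_0(j)|\le C\sqrt{\eta\log N/N}\qquad\text{for all }j\in S_1\setminus S^*.\tag{R3}$$

Split $S_1\setminus S^*$ into *triples* in index order, leaving out at most two coordinates. Let $J_t$ be the union of the triples contained in $S_1\cap\dots\cap S_t$. Put
$$D=k/\log^2N.$$
Call a union of triples $J$ *admissible* if $|J_1\setminus J|\le D$. Given $z_0$, there are $e^{o(k)}$ admissible sets. Each has $|J|\ge k-2D$.

For a triple $p$, define the plane $E_p=\mathbb R^p\cap z_0^\perp$. Write $E_J=\bigoplus_{p\subseteq J}E_p$ and $P_J=P_{E_J}$. By (R3),
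$$\|P_{E_p}e_j\|\ge c\qquad\text{for }j\in p.\tag{2}$$
The same holds for any three-element subset $p$ of $S_1\setminus S^*$.

**Lemma 3.** *With high probability, the following holds for all admissible $J$. If $\|x\|_0\le5D$, $x_J=0$ and $|\langle Ax,y\rangle|\le\|x\|/\sqrt{\log N}$, then*
$$c\sqrt{k/n}\,\|x\|\le\|P_JA_J^\dagger Ax\|\le\|A_J^\dagger Ax\|\le C\sqrt{k/n}\,\|x\|.$$

*Proof.* Condition on $z_0$ satisfying (R3). Fix $J$ and a set $L\supseteq S^*$, disjoint from $J$, with $|L|\le6D$. Let $\hat z$ be the unit vector along $(z_0)_{L^c}$, and let $F=\mathbb R^{L^c}\cap\hat z^\perp$.

Rotating $F$ maps $Wx$ to $QWx$ for all $x\in\mathbb R^L$. Thus $P_FW\mathbb R^L$ is a uniformly rotated subspace of $F$, of dimension $o(k)$. The subspaces $E_J\subseteq P_F\mathbb R^J$ of $F$ have dimensions between $k/2$ and $k$. By (F2), with probability $1-4e^{-ck}$, every $v=P_FWx$ with $x\in\mathbb R^L$ satisfies
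$$c\sqrt{k/N}\,\|v\|\le\|P_Jv\|\le\|v_J\|\le C\sqrt{k/N}\,\|v\|.\tag{3}$$
There are $e^{o(k)}$ pairs $(J,L)$, so w.h.p. this holds for all of them.

Now assume also (R1) and (R2). Take $x$ as in the statement, with $\|x\|=1$, and let $L=S^*\cup\operatorname{supp}x$. Then $\|Wx\|=(1+o(1))\eta^{-1/2}$ and $\|(Wx)_L\|\le2$. Also,
$$\langle z_0,Wx\rangle=\langle AA^\top Hy,Ax\rangle=\langle y,Ax\rangle+O(\sqrt\eta).$$
Since $\|(z_0)_L\|\le2\eta$ and $\|(z_0)_{L^c}\|=(1+o(1))\sqrt\eta$, we get
$$|\langle\hat z,Wx\rangle|\le\frac2{\sqrt{\eta\log N}}.$$
It follows that $\|v\|=(1+o(1))\eta^{-1/2}$.

We have $(Wx)_J=v_J+\langle\hat z,Wx\rangle\hat z_J$. The last term is annihilated by $P_J$. Its norm is at most $C\sqrt{k/n}$, because (R3) gives $\|\hat z_J\|\le C\sqrt{k\log N/N}$. By (3), the claimed bounds therefore hold for $(Wx)_J$. Finally, $A_J^\dagger Ax=W_{JJ}^{-1}(Wx)_J$ and $\|W_{JJ}^{-1}-I\|=o(1)$. ∎

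For a live time $t$, with $J=J_t$, define
$$v_i=\sqrt{\frac nk}\,\frac{(z_i)_J}{\rho_i}\quad(1\le i\le t),\qquad \sigma_{i,t}=\min\Big\{1,\frac{m_i+\dots+m_{t-1}}s\Big\}\quad(1\le i<t).$$
Note that $\sigma_{i,t}\ge1/s$.

**Lemma 4.** *There is a constant $c_0>0$ such that, w.h.p., every live $t$ with $J=J_t$ admissible satisfies*
$$\|v_t\|\le\frac1{c_0},\qquad\|P_Jv_t\|\ge c_0,\qquad\operatorname{dist}(P_Jv_i,\ \mathbb R\,P_Jv_t)\ge c_0\sigma_{i,t}\quad(1\le i<t).\tag{G}$$
*Moreover, $\|P_J\theta_t\|\ge c_0\rho_t\sqrt{k/n}$.*

*Proof.* Work on the events of Lemmas 1 and 3. Put $x_i=(\theta^*-\theta_i)_{J^c}/\rho_i$, which has norm $1+o(1)$ by Lemma 2(a). Let $\Pi$ project onto the orthogonal complement of the columns of $A_J$. Since $\theta^*_J=0$ and $A_J^\top r_i=0$,
$$(\theta_i)_J/\rho_i=A_J^\dagger Ax_i,\qquad r_i/\rho_i=\Pi Ax_i.$$

Let $i\le t$, $x=ax_i+bx_t$ and $r=\Pi Ax$. Then $\|x\|_0\le5D$, and (R2) gives $\|Ax-r\|\le C\delta\|x\|$. The vector $r$ is orthogonal to the columns in $S_i\cap S_t$. The part of $\theta^*$ outside this set has squared norm at most $\|u_i\|^2+\|u_t\|^2\le3\rho_i^2$. Using $\langle r_i,y\rangle=\rho_i^2$, we obtain
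$$|a\rho_i+b\rho_t|=|\langle r,y\rangle|\le3\rho_i\|x\|.\tag{4}$$
As $\rho_i\le\rho_1\le C\delta$, it follows that $|\langle Ax,y\rangle|\le C\delta\|x\|$. So Lemma 3 applies to every such $x$.

By Lemma 2(a),
$$\big\|v_i-\sqrt{n/k}\,A_J^\dagger Ax_i\big\|=\sqrt{n/k}\,\frac{\|(h_i)_J\|}{\rho_i}\le C\eta\sqrt{\log N}=o(1/s).\tag{5}$$
Taking $x=x_t$ proves all claims except the distance bound.

For that bound, take $a=1$ and put $q=\rho_t/\rho_i\le1$. By (4), $|1+bq|\le3\|x\|$. By the triangle inequality, $\big||b|-1\big|\le\|r\|\le2\|x\|$. Hence
$$1-q\le|1+bq|+\big||b|-1\big|\le5\|x\|,$$
$$(1-q)(1+|b|)\le2(1-q)+\big||b|-1\big|\le12\|x\|.$$
Lemma 2(c) gives $1-q\ge c\sigma_{i,t}$. Lemma 3 and (5) now yield
$$\|P_J(v_i+bv_t)\|\ge\big(c\sigma_{i,t}-o(1/s)\big)(1+|b|)\ge c_0\sigma_{i,t}$$
for every $b\in\mathbb R$. ∎

## A.4 Small Weights Keep Appearing

The next lemma says that avoiding some old strips does not protect a random rotation from hitting new ones. We prove it in Section A.7.

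**Lemma 5.** *For every $R\ge1$ there is $c_R>0$ such that the following holds for all large $d$. Let $E=E_1\oplus\dots\oplus E_d$ be an orthogonal sum of planes. Let $v,v_1,\dots,v_{t-1}\in E$, with $\|v\|=1$ and $v_i\notin\mathbb Rv$, and let $0<\epsilon\le1$. Suppose that:*

- *each $B_{p,i}\subseteq E_p$ is a Borel set covered by three strips of width $\epsilon_i/\sqrt d$;*
- *each $B_p\subseteq E_p$ is a strip of width $\epsilon/\sqrt d$, and at least half of these have their centre line within $R/\sqrt d$ of the origin;*
- *$\sum_{i<t}\epsilon_i/\operatorname{dist}(v_i,\mathbb Rv)\le c_R$.*

*For $Q$ Haar distributed on $O(E)$, define*
$$\mathcal G=\{P_{E_p}Qv_i\notin B_{p,i}\text{ for all }p,i\},\qquad X=\#\{p:P_{E_p}Qv\in B_p\}.$$
*Then*
$$\Pr(\mathcal G,\ X\le c_Rd\epsilon)\le e^{-c_Rd\epsilon}\Pr(\mathcal G)+3te^{-c_Rd}.$$

The factor $\Pr(\mathcal G)$ will allow us to sum over possible histories without paying for their number.

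**Protected runs.** For $J\subseteq S_1\setminus S^*$, the *$J$-protected run* starts from $S_1$. At every later pruning step it keeps $J$, together with the $k-|J|$ largest other coordinates. It has two properties.

**(P1)** The true run has $J\subseteq S_1\cap\dots\cap S_t$ if and only if, at each step $1\le i<t$ of the protected run, every coordinate in $J$ outranks the largest discarded coordinate. In that case the two runs agree up to and including $z_t$. This follows by induction on $t$.

**(P2)** Rotating a subspace of $\mathbb R^J\cap z_0^\perp$ maps each $z_i$ of the protected run to $Qz_i$. It leaves all masks, all residuals and all coordinates outside $J$ unchanged. Indeed, the rotation preserves $y$, $H$, the column span of $A_J$ and every other column, so this also follows by induction.

Say that a coordinate $j$ is *$\epsilon$-small at time $t$* if $|z_t(j)|\le\epsilon\rho_t/\sqrt n$. Let $X_t(\epsilon)$ count the triples in $J_t$ that contain an $\epsilon$-small coordinate. Define the normalized pruning level
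$$\epsilon_i=\frac{\sqrt n}{\rho_i}\max_{j\notin S_{i+1}}|z_i(j)|.$$
Let $\mathcal A_t$ be the event that $t$ is live, $J_t$ is admissible, (G) holds at $t$, and
$$\sum_{1\le i<t}\frac{\epsilon_i}{\sigma_{i,t}}\le\frac1{\log N}.\tag{6}$$

**Lemma 6.** *There is $c_1>0$ such that, for $z_0$ satisfying (R3), $t\le T$ and $0<\epsilon\le1$,*
$$\Pr\big(\mathcal A_t,\ X_t(\epsilon)\le c_1k\epsilon\ \big|\ z_0\big)\le e^{-c_1k\epsilon}+e^{-c_1k}.$$

*Proof.* All probabilities are conditional on $z_0$. Fix an admissible $J$, and put $d=|J|/3\in[k/4,k/3]$.

Let $\mathcal I_J$ be the event $\mathcal A_t\cap\{J_t=J\}$, evaluated in the $J$-protected run. Let $\mathcal G_J$ be the event in (P1). For the true run,
$$\mathcal A_t\cap\{J_t=J\}=\mathcal I_J\cap\mathcal G_J.$$
By (P2), the event $\mathcal I_J$ and the protected levels $\epsilon_i$ are unchanged when we rotate $E_J$.

Fix a matrix in $\mathcal I_J$, and rotate $E_J$. For $j\in p$, the coordinate $v_i(j)$ of the protected run becomes
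$$\big((I-P_J)v_i\big)(j)+\langle P_{E_p}e_j,\ QP_Jv_i\rangle.\tag{7}$$
Coordinate $j$ can fail to outrank the discarded coordinates only if (7) has magnitude at most $\epsilon_i/\sqrt k$. By (2), the event $\mathcal G_J$ thus has the form in Lemma 5, for the vectors $P_Jv_i$ and strips of width $C\epsilon_i/\sqrt d$.

Take $v=P_Jv_t/\|P_Jv_t\|$. The first coordinate of $p$ is $\epsilon$-small whenever $P_{E_p}Qv$ lies in a certain strip of width $c\epsilon/\sqrt d$. By (2) and (G), the squared distances of the centre lines from the origin sum to at most $C$. So at least half of them lie within $R/\sqrt d$, for an absolute constant $R$. The last hypothesis of Lemma 5 follows from (G) and (6).

Applying that lemma and averaging over $\mathcal I_J$ gives
$$\Pr(\mathcal A_t,\ J_t=J,\ X_t(\epsilon)\le ck\epsilon)\le e^{-ck\epsilon}\Pr(\mathcal A_t,\ J_t=J)+3Te^{-ck}.$$
Sum over the $e^{o(k)}$ admissible sets. The events $\{J_t=J\}$ are disjoint and $T\le k$, so the lemma follows. ∎

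We also need to know that small weights are not too numerous. Put $\bar\epsilon=\eta^{2/3}$, and let $Y_t$ count the $\bar\epsilon$-small coordinates in $J_t$.

**Lemma 7.** *With high probability, $\sum_{t\le T}Y_t\mathbf 1_{\mathcal A_t}\le Tk\bar\epsilon\log N$.*

*Proof.* Condition on $z_0$ satisfying (R3). For each triple $p$, choose a unit vector $\omega_p\in E_p$ supported on its first two coordinates. Call $p\subseteq J_t$ *typical* if $|\langle\omega_p,z_t\rangle|\ge c_2\rho_t/\sqrt n$, where $c_2=c_0/20$.

Fix an admissible $J$ with $d$ triples. In the $J$-protected run, $P_Jz_t$ is isotropic in $E_J$. A standard Gaussian $g$ in $E_J$ has $\|g\|\le2\sqrt d$, and $|\langle\omega_p,g\rangle|\ge0.1$ for at least half of the triples, except with probability $e^{-cd}$. Take a union bound over $J$ and $t$, and use (P1) and (G). We find that, w.h.p., at least $k/8$ triples are typical at every $t\le T$ for which $\mathcal A_t$ holds.

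Next fix $t\le T$, a coordinate $j\in J_1$, and a triple $p\not\ni j$ with first coordinates $j',j''$. We claim that
$$\Pr\big(t\text{ is live},\ j\in J_t\text{ is }\bar\epsilon\text{-small},\ p\subseteq J_t\text{ is typical}\big)\le C\bar\epsilon.\tag{8}$$
On this event, the true run agrees with the $\{j,j',j''\}$-protected run. In the latter, rotate the plane $F=\mathbb R^{\{j,j',j''\}}\cap z_0^\perp$. The vectors $P_Fe_j/\|P_Fe_j\|$ and $\omega_p$ form an orthonormal basis of $F$. By (2), the event forces the coordinates of $P_Fz_t$ to satisfy
$$|\alpha_1-a|\le C\bar\epsilon\rho_t/\sqrt n,\qquad|\alpha_2|\ge c_2\rho_t/\sqrt n,$$
where $a$ and $\rho_t$ are unchanged by the rotation. Fact (F3) gives (8).

The expected number of tuples $(t,j,p)$ in (8) is at most $CTk^2\bar\epsilon$. With high probability, each coordinate counted in the lemma occurs in at least $k/8-1$ of them. Markov's inequality finishes the proof. ∎

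## A.5 Proof of Theorem 2

Put $\epsilon_*=\min\{1,\lambda/(4k)\}$. We work on (R1)–(R3) and the events of Lemmas 4 and 7. We also require the following for every $t\le T$ at which $\mathcal A_t$ holds:

- **(E1)** $X_t(\epsilon)>c_1k\epsilon$ for every power of two $\epsilon\in[C\log N/k,\,1]$.
- **(E2)** $X_t(\epsilon_*)\ge1$.

By Lemma 6 and a union bound, all of this holds with probability at least $1-Te^{-c\lambda}-o(1)$.

We show by induction that $\mathcal A_t$ holds at every live time. For $t=1$, this is Lemma 4. Suppose that $\mathcal A_1,\dots,\mathcal A_t$ hold and $t+1$ is live. Let $\ell_i=|J_i\setminus J_{i+1}|/3$ be the number of triples lost at step $i$. Clearly $\ell_i\le m_i$.

**Few triples are lost.** Use Lemma 2 with $M=N$. If every coordinate pruned from $J_i$ is $\bar\epsilon$-small, then $\ell_i\le Y_i$.

Otherwise, every entering coordinate $j$ has $|h_i(j)|>\bar\epsilon\rho_i/\sqrt n$. If in addition $j\notin V_i$, then $|u_i(j)|<\rho_i/N$, and so
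$$|h_i(j)-\bar\eta u_i(j)|\ge\frac{\bar\epsilon\rho_i}{2\sqrt n}.$$
By Lemma 2(a), there are at most $C\eta^2\delta^2n/\bar\epsilon^2=Ck\bar\epsilon\log N$ such coordinates. In both cases,
$$\ell_i\le Y_i+\min\{m_i,w_i\}+Ck\bar\epsilon\log N.$$
By (A1), $T\bar\epsilon\le CN^{-1/150}\log N$. Lemmas 7 and 2(d), with (A2), therefore give
$$\sum_{i\le t}\ell_i\le CTk\bar\epsilon\log N+Cs\log N=o(D).\tag{9}$$
Thus $J_{t+1}$ is admissible, and Lemma 4 gives (G) at $t+1$.

**The old strips are thin.** If $\epsilon<\epsilon_i$, every $\epsilon$-small coordinate is discarded at step $i$. Hence $\ell_i\ge X_i(\epsilon)$. By (E1) and (9), this is impossible for $\epsilon=1$, so $\epsilon_i\le1$. Applying (E1) to the largest power of two below $\epsilon_i$, if it lies in the stated range, we get
$$\epsilon_i\le C(\ell_i+\log N)/k.$$

We now bound $\sum_{i\le t}(\ell_i+\log N)/\sigma_{i,t+1}$. The indices with $\sigma_{i,t+1}=1$ contribute at most $D+T\log N$. For the others, $\sigma_{i,t+1}=M_i/s$, where $M_i=m_i+\dots+m_t<s$. Since $m_i\ge1$, we have $\ell_i+\log N\le2m_i\log N$. Comparison with the harmonic series gives $\sum m_i/M_i\le1+\log s$ over these indices. Altogether,
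$$\sum_{i\le t}\frac{\epsilon_i}{\sigma_{i,t+1}}\le\frac Ck\big(D+s\log^2N\big)\le\frac C{\log^2N}.$$
This proves (6) at $t+1$ and completes the induction.

**The mask keeps changing.** At any live time $t$, (E2) provides $j\in S_t$ with
$$|z_t(j)|\le\frac{\epsilon_*\rho_t}{\sqrt n}\le\frac{\eta\rho_t}{4\sqrt s}.$$
By Lemma 2(b), some coordinate outside $S_t$ is strictly larger. Hence $m_t\ge1$.

The first time $t$ that is not live must therefore have $\rho_t=0$, and it satisfies $t\le T+1$. By (R2), $\theta_t=\theta^*$. From then on, the dense phases do nothing and the iterate remains $\theta^*$. ∎

## A.6 Proof of Theorem 1

Write $\theta^*=e_1+u$, where $u=\mu(e_2+\dots+e_s)$ and $0<\mu\le n^{-1/2}$. Take $\xi=e_1$ in case (i), and $\xi=\theta^*$ in case (ii). Let $\bar z=K\xi$, and let $S$ index its $k$ largest magnitudes. In case (ii), $S=S_1$. In case (i), we will arrange this by taking $\mu$ small.

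With high probability, (R1) holds, all columns of $A$ have norm at most $2$, $\|Au\|\le2\|u\|$, and $\|A\xi\|=1+o(1)$.

**Step 1: the mask.** The component of $\bar z$ orthogonal to $\xi$ is isotropic. We can thus write
$$\bar z=\alpha\xi+\gamma P_{\xi^\perp}g,$$
with $g$ standard Gaussian in $\mathbb R^N$. By (R1), w.h.p. $\alpha=(1+o(1))\eta$ and $\gamma=(1+o(1))\eta/\sqrt n$.

With high probability, $|\bar z(1)|\ge\eta/2$, and all other coordinates have magnitude at most $C\gamma\sqrt{\log N}=o(\eta)$. So $1\in S$. Moreover, $\bar z(j)=\gamma g(j)$ for $j>s$, and w.h.p. $|\bar z(j)|\le\gamma(|g(j)|+2)$ for $2\le j\le s$.

Choose $a$ with $\Pr(|g(1)|>a)=4n/N$. With high probability, at least $n\ge k$ indices $j>s$ have $|g(j)|>a$. By Gaussian tail estimates, the probability that some $2\le j\le s$ has $|g(j)|>a-2$ is at most $s\eta\,e^{O(\sqrt{\log N})}=o(1)$. Hence, w.h.p., $S\cap\{1,\dots,s\}=\{1\}$.

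Assume this from now on. Let $\Pi$ project onto the orthogonal complement of the columns of $A_S$. The cycle started from $S$ produces
$$\theta=e_1+A_S^\dagger Au,\qquad r=\Pi Au,\qquad h=A^\top Hr,\qquad z=\theta+h.$$

**Step 2: coordinates outside the mask.** We have $\|h\|\le C\sqrt\eta\,\|u\|$ and $|\langle h,u\rangle|=|\langle Hr,Au\rangle|\le C\eta\|u\|^2$. Decompose orthogonally
$$\mathbb R^{S^c}=\mathbb Ru\oplus\mathbb R\hat z\oplus F,$$
where $\hat z$ is the normalized projection of $\bar z$ onto $\mathbb R^{S^c}\cap u^\perp$.

The vector $\hat z$ is also the normalized projection of $g$. That projection has entries of magnitude at most $2\|g\|_\infty$, and squared norm at least $\|g\|^2-(k+s)\|g\|_\infty^2$. So w.h.p. $\|\hat z\|_\infty\le C\sqrt{\log N/N}$.

Rotating $F$ maps $h$ to $Qh$. By (F1), w.h.p. $\|P_Fh\|_\infty\le C\|h\|\sqrt{\log N/N}$. Adding the three components and using $n\ge s\log^2N$, we obtain
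$$\max_{j\notin S}|z(j)|\le C\|u\|\Big(\frac\eta{\sqrt s}+\eta\sqrt{\frac{\log N}n}\Big)\le\frac{C\eta\|u\|}{\sqrt s}.\tag{10}$$

**Step 3: coordinates inside the mask.** We claim that, for $\tau>0$,
$$\Pr\Big(\min_{j\in S\setminus\{1\}}|z(j)|\le\tau\|u\|\Big)\le Ck\sqrt n\,\tau+o(1),\tag{11}$$
and that the same holds with $\theta$ in place of $z$.

*Case (i).* For $j\in S\setminus\{1\}$,
$$z(j)=\langle A^\top\varphi_j,u\rangle,\qquad\varphi_j=(A_S^\dagger)^\top e_j+\Pi HAe_j.$$
For $\theta(j)$, omit the second term of $\varphi_j$. In either case, $(A^\top\varphi_j)_S=e_j$. This implies $\|\varphi_j\|\ge1/2$ and $\langle\varphi_j,Ae_1\rangle=0$. By (R1),
$$\|A^\top\varphi_j\|\ge\frac{\|\varphi_j\|}{\sqrt{2\eta}},\qquad|\langle A^\top\varphi_j,\bar z\rangle|=|\langle\varphi_j,AA^\top HAe_1\rangle|\le C\sqrt\eta\,\|\varphi_j\|.$$

Let $F'=\mathbb R^{S^c}\cap\bar z^\perp$. We have $\|\bar z_{S^c}\|\ge c\sqrt\eta$ and $|\bar z(j)|\le C\eta$. So the component of $A^\top\varphi_j$ orthogonal to $F'$ has norm at most $C\|\varphi_j\|$. Also $|\langle u,\bar z\rangle|\le C\eta\|u\|$. Thus, w.h.p., for all these $j$,
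$$\|P_{F'}A^\top\varphi_j\|\ge c/\sqrt\eta,\qquad\|P_{F'}u\|\ge\|u\|/2.$$
Rotating $F'$ preserves $\varphi_j$ and both of these norms, and maps $A^\top\varphi_j$ to $QA^\top\varphi_j$. By (F1), the conditional density of $\langle A^\top\varphi_j,u\rangle$ is at most $C\sqrt{N\eta}/\|u\|=C\sqrt n/\|u\|$. A union bound gives (11).

*Case (ii).* Let $F''=\mathbb R^{S\setminus\{1\}}\cap z_0^\perp$, which contains $E_{J_1}$. The conclusions of Lemmas 2(a) and 4 do not depend on the scale of $\theta^*$. At $t=1$, they show that w.h.p.
$$\|P_{F''}z\|,\ \|P_{F''}\theta\|\ge c\|u\|\sqrt{k/n}.$$
By (R3), $\|P_{F''}e_j\|\ge1/2$ for $j\in S\setminus\{1\}$. Rotating $F''$ maps $z$ to $Qz$ and $\theta$ to $Q\theta$. By (F1), each of the coordinates in question again has conditional density at most $C\sqrt n/\|u\|$. This gives (11).

**Step 4: the first coordinate and the choice of $\mu$.** In case (ii), Lemma 2(a) gives $|\theta(1)|,|z(1)|\ge1/2$.

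In case (i), the mask $S$ and the events in (10) and (11) do not depend on $\mu$. The vectors $\theta-e_1$, $z-e_1$ and $z_0-\bar z$ are proportional to $\mu$. When $\gamma>0$, the magnitudes in $\bar z$ are almost surely distinct. Hence there is a small deterministic $\mu>0$ for which, w.h.p., $S_1=S$ and $|\theta(1)|,|z(1)|\ge1/2$.

Now apply (11) with $\tau=C\eta/\sqrt s$. With probability at least $1-C\lambda-o(1)$, every coordinate of $z$ in $S$ exceeds the bound (10) in magnitude. Then $S_2=S_1$, and the same cycle repeats forever. This proves (i) and (ii).

**Step 5: general dense phases.** Suppose that a move $A^\top w$ from $\theta$ does not increase $f$. Then $\|AA^\top w\|\le2\|r\|$. By (R1),
$$\|A^\top w\|_\infty\le2\|w\|\le C'\eta\|u\|$$
for an absolute constant $C'$. Apply (11) to $\theta$ with $\tau=2C'\eta$. With probability at least $1-C\lambda\sqrt s-o(1)$, no such move can change the mask. Each sparse phase then returns to $\theta$. This proves (iii). ∎

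## A.7 Deferred Proofs

**Proof of Lemma 1.** With probability $1-2e^{-n}$, all $n$ singular values of $\sqrt n\,A$ lie in $\sqrt N\pm C\sqrt n$ [15]. Together with $\beta^{-1}I\preceq H\preceq(AA^\top)^{-1}$, this gives (R1). It also shows that the $n$ nonzero eigenvalues $\kappa_i$ of $K$ are $1+o(1)$.

The law of $K$ is invariant under orthogonal conjugation. Given its eigenvalues, for a fixed unit vector $x$, the variable $x^\top Kx$ has the law of $\sum_{i\le n}\kappa_ig(i)^2/\|g\|^2$. By Bernstein's inequality, it is within $C\eta a$ of $\bar\eta$ with probability $1-4e^{-cna^2}$, for $a\le1/2$. Likewise, $x^\top Wx$ is within $a$ of $1$ with probability $1-2e^{-cna^2}$. Take $a=C\delta$. As in [16], a union bound over $1/4$-nets of size $9^{4k}$, on at most $N^{4k}$ supports, gives (R2). ∎

**Proof of Lemma 5.** Constants in this proof may depend on $R$. Order the planes so that the centre line of $B_p$ is within $R/\sqrt d$ of the origin for $p\le d'=\lfloor d/2\rfloor$. Choose coordinates in $E_p$ with the $\alpha_2$-axis parallel to $B_p$. Let
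$$\widetilde B_p=B_p\cap\{1/\sqrt d\le\alpha_2\le2/\sqrt d\}.$$
This rectangle has area $\epsilon/d$. For $p\le d'$, it lies within $(R+3)/\sqrt d$ of the origin.

Write $Q=UQ_0$, where $Q_0$ is Haar distributed and $U$ consists of independent uniform rotations $U_p$ of the planes. Let $\mathcal G_p$ be the event that $P_{E_p}Qv_i\notin B_{p,i}$ for all $i$. Set
$$\pi_p=\Pr\big(\mathcal G_p,\ P_{E_p}Qv\in\widetilde B_p\ \big|\ Q_0\big),\qquad \pi=\sum_{p\le d'}\pi_p.$$
By (F3), $\pi_p\le\epsilon$.

Given $Q_0$ and $\mathcal G=\bigcap_p\mathcal G_p$, the rotations $U_p$ remain independent. Plane $p$ is then counted in $X$ with probability at least $\pi_p$. Chernoff's bound gives
$$\Pr(\mathcal G,\ X\le\pi/2\mid Q_0)\le e^{-\pi/8}\Pr(\mathcal G\mid Q_0).\tag{12}$$
It remains to show that $\pi\ge cd\epsilon$ except with probability $3te^{-cd}$.

The variable $\pi_p$ depends only on the two rows of $Q_0$ that belong to $E_p$. Reveal these pairs of rows in order. Let $F_p$ be the orthogonal complement of the rows revealed before step $p$. For $p\le d'$, its dimension $q$ lies in $[d,2d]$.

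Call $p$ *regular* if $\|P_{F_p}x\|\ge\|x\|/2$ for $x=v$ and for all $x\in\operatorname{span}(v,v_i)$, $i<t$. We have $F_p\supseteq F_{d'}$, and $F_{d'}$ is a uniformly random subspace of at least half the dimension. By (F2), all $p\le d'$ are regular except with probability $2te^{-cd}$.

Condition on the earlier rows, and suppose that $p$ is regular. The map $x\mapsto P_{E_p}Qx$ is distributed as the first two coordinates of $Q'P_{F_p}x$, where $Q':F_p\to\mathbb R^q$ is a uniformly random isometry. The vector $\chi=Q'P_{F_p}v$ is uniform on a sphere of radius $\varrho\in[1/2,1]$. Its first two coordinates have density
$$\frac{q-2}{\varrho^2\,|\mathbb S^1|}\Big(1-\frac{\alpha_1^2+\alpha_2^2}{\varrho^2}\Big)^{(q-4)/2},$$
where $|\mathbb S^1|$ is the length of the unit circle. This density is at least $cd$ on $\widetilde B_p$. So these coordinates land in $\widetilde B_p$ with probability at least $c\epsilon$.

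Condition further on such a value of $\chi$. Then $Q'P_{F_p}v_i$ is a fixed multiple of $\chi$ plus a uniform vector in $\chi^\perp$. By regularity, that vector has norm
$$\operatorname{dist}(P_{F_p}v_i,\ \mathbb R\,P_{F_p}v)\ge\tfrac12\operatorname{dist}(v_i,\mathbb Rv).$$
The unit normal $e$ of any strip in the first two coordinates satisfies $|\langle e,\chi\rangle|\le(R+3)/\sqrt d$. Its projection onto $\chi^\perp$ therefore has norm at least $1/2$. By (F1), the conditional probability that $\mathcal G_p$ fails is at most
$$C\sum_{i<t}\frac{\epsilon_i}{\operatorname{dist}(v_i,\mathbb Rv)}\le\frac12,$$
provided $c_R$ is small enough.

We have shown that $\mathbb E[\pi_p\mid\text{earlier rows}]\ge c\epsilon$ when $p$ is regular. Put $Z_p=\pi_p/\epsilon$ for regular $p$, and $Z_p=1$ otherwise. These variables lie in $[0,1]$ and have conditional means at least $c$. By Azuma's inequality, $\sum_{p\le d'}Z_p\ge cd$ except with probability $e^{-cd}$, after decreasing $c$. Hence $\pi\ge cd\epsilon$ except with probability $3te^{-cd}$. Averaging (12) proves the lemma. ∎

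**Proof of Corollary 1.** For part 1, $ns^{3/2}\le N^{2/5}s^{17/10}\le N^{29/30}$, so (A1) holds. If $n\ge s\log^2N$, apply Theorem 1(i), noting that $\lambda\le(n/n_\star)^{5/2}=o(1)$. Otherwise, apply it with sparsity $s'=\lfloor n/\log^2N\rfloor\in[2,s]$. The corresponding value of $\lambda$ is at most $Cn^2\log N/N$. This is $o(1)$, because $n<N^{1/3}\log^2N$.

For part 2, (A1) holds by assumption. Condition (A2) holds because $n_\star/s\ge N^{2/15}$. Finally,
$$\lambda\ge\frac{(n/n_\star)^{5/2}}{2\log^3N}\ge\frac12\log^2N,$$
so the failure probability in Theorem 2 is $o(1)$. ∎
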